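# Optimal Policy Improvement with Resets, with and without a Credit-Assignment Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resets let a learner test alternative actions at an intermediate state, and a credit-assignment oracle tells it which states admit an action with advantage at least $\tau$. Let returns be at most $B$, let $p$ be the fraction of steps spent in such states, and let $N$ be the cost of fitting the $Q$-function to accuracy $\tau$. Samanta et al. (2026) proved that one step of Conservative Policy Iteration gains $\Omega(\tau^2p^2/B)$ from $O(N/p^2)$ random resets, and $\Omega(\tau^2p/B)$ from $O(N)$ oracle resets. We improve both results under the same assumptions. Without an oracle, $O(N/p)$ resets gain $(1-\varepsilon)\tau p$. With an oracle, $O(N)$ resets gain $(1-\varepsilon)\tau q$, where $q\ge p$ is the probability that a trajectory meets an improvable state. Both follow from one bound that covers every sample size and allows imperfect error localization. A second algorithm attains these rates with Markov policies, up to constants and an additive confidence term. Matching lower bounds determine the whole trade-off between samples and improvement.

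## 1 Introduction

A reward received at the end of a long trajectory says little about which decision should change. A reset isolates one decision, because the learner returns to a state, tries another action, and observes the result. Samanta et al. (2026) use this idea to post-train language models. Their main theorem compares Conservative Policy Iteration (CPI; Kakade and Langford, 2002) under random resets with CPI under an oracle that recognizes improvable states. In their bounds the oracle saves a factor $1/p^2$ in samples and adds a factor $1/p$ in improvement.

That comparison concerns two particular algorithms. We ask what the best algorithm can do with each kind of access.

> **Improvement by a single deviation.** A policy that departs from the base policy only once meets no distribution shift before it departs. If it departs only where the estimated advantage is large, it also finds the improvable states itself. An oracle then serves to save samples, and is not needed to obtain a large step.

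**Contributions.**

1. *Upper bounds.* We keep the data and regression of Samanta et al. and change the update. This reduces the oracle-free sample size by a factor $1/p$ and increases its improvement by a factor of order $B/(\tau p)$. Resetting at the first improvable state increases the oracle improvement by a factor of order $(B/\tau)(q/p)$ (Theorem 1).
2. *Markov policies.* Adaptive roll-ins give these rates with a Markov output in any MDP (Theorem 2). The update can therefore be iterated (Corollary 3).
3. *Lower bounds.* The trade-off is optimal for each distribution of the number of improvable steps, in the range of Theorem 4. The oracle lowers the sample size at which improvement becomes possible by a factor $\Theta(1/p)$. Branching freely from arbitrary states saves at most a logarithm (Proposition 5).

## 2 Preliminaries

Consider an MDP with countable state space $\mathcal X$, finite action set $\mathcal Y$, horizon $H$ and initial law $\mu$. Rewards are nonnegative and sum to at most $B$ on every trajectory. Per-step rewards in $[0,R_{\max}]$ give $B=HR_{\max}$, which is the setting of Samanta et al. We write $z=(x,h)$ for a state together with its time, and $J(\pi')$ for the expected return of a policy $\pi'$.

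Fix a Markov base policy $\pi$, with action value $Q(z,y)$, value $V(z)$ and advantage $A=Q-V$. A *Q-rollout* from $(z,y)$ plays $y$, follows $\pi$, and returns the reward $R\in[0,B]$ collected from $z$ onward. Its mean is $Q(z,y)$. As in Samanta et al., sample size counts Q-rollouts. The cost of reaching the reset states is given in Appendix B.

For $\tau\in(0,B]$, define
$$
\mathcal G=\{z:\max_yA(z,y)\ge\tau\},\qquad K=\sum_{h=1}^H\mathbf 1\{z_h\in\mathcal G\},\qquad p=\frac{\mathbb E_\pi K}{H},\qquad q=\mathbb P_\pi(K\ge1).
$$
Thus $p\le q\le Hp$, and we assume $p>0$. The *credit-assignment oracle* tests membership in $\mathcal G$.

The learner has a finite class $\mathcal F$ of $[0,B]$-valued functions with $Q\in\mathcal F$. For $\delta\in(0,1/2]$, put
$$
N=\frac{|\mathcal Y|B^2\log(|\mathcal F|/\delta)}{\tau^2}.
$$

Fix $\varepsilon\in(0,1/2]$. For any $[0,B]$-valued predictor $g$, let $y_g(z)$ maximize $g(z,\cdot)$, and set
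$$
\hat A_g(z)=g(z,y_g(z))-\sum_y\pi(y\mid z)g(z,y),\qquad \mathcal G_g=\{z:\hat A_g(z)\ge(1-\varepsilon/2)\tau\}.
$$
The set $\mathcal G_g$ is the learner's own estimate of $\mathcal G$. The letter $C$ denotes absolute constants.

## 3 From Conservative Mixtures to Single Deviations

Theorem 1 of Samanta et al. (2026) gives two guarantees, each with probability $1-\delta$. Their random-reset method CPI-RR gains $\tau^2p^2/(8B)$ from $CN/p^2$ samples. Their oracle method CPI-CARO gains $\tau^2p/(16B)$ from $CN$ samples. Table 1 compares these with our results.

**Table 1.** Orders of sample size and one-step improvement. Recall that $\tau\le B$ and $p\le q$.

| Method | Access | Samples | Improvement |
|---|---|---|---|
| CPI-RR | random resets | $N/p^2$ | $\tau^2p^2/B$ |
| CPI-CARO | oracle | $N$ | $\tau^2p/B$ |
| **This paper** | random resets | $N/p$ | $\tau p$ |
| **This paper** | random resets | $HN/q$ | $\tau q$ |
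| **This paper** | oracle | $N$ | $\tau q$ |

### 3.1 Policy Improvement with a Localizer

**Formalizing the localizer.** A *localizer* assigns each step a flag $s_h\in\{0,1\}$ that depends on the history up to $z_h$. The flags need not be accurate. Define
$$
W=\mathbb E_\pi\sum_hs_h,\qquad K_s=\sum_hs_h\mathbf 1\{z_h\in\mathcal G\},\qquad \rho(z)=\frac1W\sum_h\mathbb P_\pi(s_h=1,\ z_h=z),
$$
where $W>0$. Reset states are drawn from $\rho$. There are three main examples.

- *Random resets* flag every step. Then $W=H$ and $K_s=K$.
- The *credit sampler* of Samanta et al. flags every visit to $\mathcal G$. Then $W=Hp$ and $K_s=K$.
- The *first-hit sampler* uses the same oracle but flags only the first visit to $\mathcal G$. Then $W=q$ and $K_s=\min(K,1)$.

**Algorithm 1 (single deviation).** The inputs are $n$ and $m\in[H]$.

1. For $i=1,\dots,n$, draw a state from $\rho$ and a uniform action, and run a Q-rollout.
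2. Let $\hat g\in\mathcal F$ be the least-squares fit to these returns.
3. Output the following policy $\hat\pi_m$. At the start of an episode, draw $j$ uniformly from $[m]$. At the $j$-th flagged step that lies in $\mathcal G_{\hat g}$, if there is one, play $y_{\hat g}$. At all other steps follow $\pi$.

The output keeps a counter. When the state records the history, as in language generation, the conditional law of the action given the state defines a Markov policy with the same trajectory law. Section 4 treats general MDPs.

**Main guarantee.** The best improvement from random resets is described by
$$
\Phi(\lambda)=\max_{m\in[H]}\frac{\big(\mathbb E_\pi\min(K,m)-\lambda\big)_+}{m}.
$$
This function decreases from $\Phi(0)=q$ to $\Phi(Hp)=0$.

**Theorem 1 (Sample complexity and improvement).** *For any localizer and any $n$, with probability at least $1-\delta$, simultaneously for all $m\in[H]$,*
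$$
J(\hat\pi_m)-J(\pi)\ \ge\ (1-\varepsilon)\,\tau\,\frac{\mathbb E_\pi\min(K_s,m)-\lambda}{m},\qquad \lambda=\frac{43\,WN}{\varepsilon^2n}.\tag{1}
$$
*In particular:*

*a) **Random resets.** The best $m$, or no update if the bound is negative, gains at least $(1-\varepsilon)\tau\,\Phi\big(43HN/(\varepsilon^2n)\big)$. Moreover,*
$$
m=H,\quad n\ge\frac{43N}{\varepsilon^3p}\quad\Longrightarrow\quad J(\hat\pi_m)-J(\pi)\ge(1-\varepsilon)^2\tau p,
$$
$$
m=1,\quad n\ge\frac{43HN}{\varepsilon^3q}\quad\Longrightarrow\quad J(\hat\pi_m)-J(\pi)\ge(1-\varepsilon)^2\tau q.
$$

*b) **Oracle.** Let $n\ge43N/\varepsilon^3$. The first-hit sampler with $m=1$ gains at least $(1-\varepsilon)^2\tau q$. The credit sampler with $m=H$ gains at least $(1-\varepsilon)^2\tau p$.*

*c) **Imperfect localizer.** Suppose at most one step per trajectory is flagged, and $q_s=\mathbb P_\pi(K_s=1)>0$. Then $m=1$ and $n\ge43NW/(\varepsilon^3q_s)$ gain at least $(1-\varepsilon)^2\tau q_s$.*

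The proof is in Appendix A.2. In part (c), the precision $q_s/W$ of the localizer sets the sample size, while the improvable mass $q_s$ that it finds sets the gain.

Samanta et al. also state their random-reset gain as $\mathbb A^2/(8B)$, where $\mathbb A\ge\tau p$ is the on-policy average of $\max_yA(z,y)$. With the threshold removed and $m=H$, Algorithm 1 gains $\mathbb A/2$ at their order of sample size (Appendix A.2).

### 3.2 Why Is the Improvement Larger?

CPI mixes in the greedy action at every step. It may then reach states where the fit is poor, so its step size must be small. A single deviation instead gains exactly $\mathbb E_\pi A(z_\sigma,y_{\hat g}(z_\sigma))$, where $\sigma$ is the deviation time. There is no second-order term, and this removes the factor $\tau/B$.

The saving in samples comes from the threshold. It can miss an improvable state, or select a harmful action, only where the regression error is of order $\tau$. Such states have mass $O(N/n)$, which is below $p$ once $n\ge CN/p$. Estimating the average advantage to accuracy $\tau p$ requires the larger budget $N/p^2$. The tightness result in Samanta et al. (Appendix A.3) concerns that estimator, which we do not use.

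The parameter $m$ spreads the deviation over several candidate steps. A larger $m$ makes the policy less sensitive to errors at any one step, but it more often passes up a trajectory's only opportunity.

## 4 Markov Updates in General MDPs

A Markov policy cannot remember that it has already deviated. We therefore fit $Q$ on the states that the new policy visits, following the data-aggregation principle of Ross and Bagnell (2014). In this section $\varepsilon=1/2$.

**Candidate policies.** Without an oracle, let $S$ be the set of all states and let $\alpha=1/m$. With an oracle, let $S=\mathcal G$ and $\alpha=1$. The Markov policy $\pi_g$ plays $y_g(z)$ with probability $\alpha$ at each $z\in S\cap\mathcal G_g$, and otherwise follows $\pi$. Let $\rho_g$ be the law of its state at a uniform time, conditioned on lying in $S$. All Q-rollouts still follow $\pi$.

**Algorithm 2 (Markov update).**

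1. For $t=1,\dots,n$, let $g_t$ be the average of the functions $f\in\mathcal F$ under weights proportional to
$$\exp\Big(-\frac1{2B^2}\sum_{i<t}(f(z_i,y_i)-R_i)^2\Big).$$
Draw $z_t\sim\rho_{g_t}$ and a uniform $y_t$, and obtain $R_t$ from a Q-rollout.
2. Draw $k=\lceil\log_2(3/\delta)\rceil$ candidates independently and uniformly from $g_1,\dots,g_n$.
3. Score each candidate $g$ by the mean of $\lceil n/k\rceil$ fresh copies of the following variable $Z$. Draw $z\sim\rho_g$, and set $Z=0$ if $z\notin\mathcal G_g$. Otherwise toss a fair coin. On heads, roll out $y_g(z)$ and set $Z=2R-\tau/4$. On tails, roll out $y\sim\pi(\cdot\mid z)$ and set $Z=-2R-\tau/4$.
4. Output $\hat\pi=\pi_g$ for the candidate with the highest score.

**Theorem 2 (Markov improvement).** *Let $N_1=N+B^2\log^2(2/\delta)/\tau^2$. Algorithm 2 uses at most $2n+k$ Q-rollouts. Each of the following holds with probability at least $1-\delta$.*

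*a) **Random resets.** For the chosen $m$,*
$$
J(\hat\pi)-J(\pi)\ge\frac{\tau}{16}\cdot\frac{\mathbb E_\pi\min(K,m)-CHN_1/n}{m}.
$$
*The best $m$, or no update, therefore gains at least $\frac\tau{16}\Phi(CHN_1/n)$.*

*b) **Oracle.** If $n\ge CN_1$, then $J(\hat\pi)-J(\pi)\ge\tau q/16$.*

The proof is in Appendix A.3. Since the output is Markov, it can serve as the next base policy.

**Corollary 3 (Iteration).** *Suppose an oracle and a realizable class are available for each iterate. Apply Theorem 2(b) $T$ times with confidence parameter $\delta/T$, making no update when $q=0$. With probability at least $1-\delta$,*
$$\sum_{t<T}q(\pi_t)\le16B/\tau.$$
*If also $J^\star-J(\pi_t)\le\kappa\,q(\pi_t)$ for every $t$, where $J^\star$ is the optimal return, then on the same event*
$$J^\star-J(\pi_T)\le B\,e^{-\tau T/(16\kappa)}.$$

*Proof.* The gains sum to at most $B$. Under the extra condition, each step removes at least a fraction $\tau/(16\kappa)$ of the remaining gap. ∎

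For binary outcome rewards, the condition holds with $\kappa=1$ whenever every failed trajectory visits $\mathcal G$. The rate is then independent of the horizon. The CPI-CARO bound, combined with $p\ge q/H$, gives the exponent $\tau^2T/(16\kappa HB)$.

## 5 Optimality

**Access model.** The learner knows $\pi$, $\mu$, $\mathcal F$, $\tau$ and the law of $K$. In each of $n$ rounds it may inspect up to $M$ fresh trajectories of $\pi$ for free. It then picks a state on one of them, runs any policy from there, and observes the whole continuation. Its output may be randomized and history-dependent. With an oracle, the learner and its output may also query $\mathcal G$, and the inspected states may come from either oracle sampler of Section 3.1.

In this section $H\ge2$, $|\mathcal Y|\ge2$, rewards lie in $[0,R_{\max}]$, $B=HR_{\max}$, $\tau\le B/8$, and $c_0=10^{-6}$.

**Theorem 4 (Matching lower bounds).** *Let $\nu$ be any law on $\{0,\dots,\lfloor H/2\rfloor\}$. Let $M\ge\max\{10^8,\,H|\mathcal Y|,\,(220n)^2\}$ be an integer, and put $N_M=|\mathcal Y|B^2\log M/\tau^2$.*

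*In each case below there is a family of MDPs with a common $\pi$ and a common realizable class of size at most $M$. In every member, $K\sim\nu$ and $J^\star-J(\pi)=\tau q$. For every learner, some member satisfies the stated bound with probability at least $2/3$.*

*a) **No oracle.** If $q\le1/4$, then*
$$J(\hat\pi)-J(\pi)\le\tau\,\Phi(c_0HN_M/n)+\tau/M.$$

*b) **Oracle.** If $|\mathcal Y|\ge5$ and $n\le c_0N_M$, then $J(\hat\pi)-J(\pi)\le\tau/M$.*

For constant $\delta$, Theorems 1 and 4 place the minimax gain from random resets between
$$
(1-\varepsilon)\,\tau\,\Phi\Big(\frac{CHN}{\varepsilon^2n}\Big)\qquad\text{and}\qquad\tau\,\Phi\Big(\frac{HN}{Cn}\Big)+\frac{\tau}{M}.
$$
This has three consequences.

- No algorithm can guarantee more than $\tau q$, so the leading constant in Theorem 1(b) is sharp.
- Since $\Phi(Hp)=0$, improvement without an oracle begins at $\Theta(N/p)$ samples. With an oracle it begins at $\Theta(N)$.
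- The budget $HN/q$ can be necessary even when it far exceeds $N/p$. If $\nu(1)=3q/4$ and $\nu(\lfloor H/2\rfloor)=q/4$ with $H\ge4$, then $p=\Theta(q)$ but $\Phi(3q/4)=q/4$.

The model above allows one rollout per fresh state. The next result allows arbitrary branching.

**Proposition 5 (Arbitrary resets).** *Let $k\le H/2$, $d$ and $1/q$ be positive integers, and put $p=kq/H$. Let $\eta\in(0,1]$ satisfy $|\mathcal Y|/p\ge72/\eta$. There is a family with $K\in\{0,k\}$, hitting probability $q$, and a realizable class with $\log|\mathcal F|=\Theta(d\log(|\mathcal Y|/p))$, for which the following holds. Suppose a learner without an oracle starts each of $n$ rollouts at any state it chooses, and*
$$
n\le\frac{c_0\eta^3\,|\mathcal Y|B^2\log|\mathcal F|}{\tau^2\,p\,\log(|\mathcal Y|/p)}.
$$
*Then on some member it gains at least $\eta\tau q$ with probability at most $1/2$.*

Both results are proved in Appendix A.4.

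## 6 Related Work

The problem, the oracle and the sampling scheme come from Samanta et al. (2026), whose theorem is the closest earlier result. Their practical method resets at the first erroneous step, while their theorem samples all improvable steps. Theorem 1(b) analyzes an idealized first-error rule. Work on CPI has refined its step sizes (Pirotta et al., 2013), its variance (Agarwal et al., 2023) and its convergence analysis (Sherman et al., 2025). Li (2026) studies global policy learning with a supplied reset distribution. Oren et al. (2026) study optimal improvement through induced MDPs and a Bayesian decision objective. We instead determine the finite-sample minimax gain of one update.

Several of our tools are known. Changing one decision to avoid distribution shift underlies policy search by dynamic programming (Bagnell et al., 2003) and the one-step deviations of Chang et al. (2015). Reverting to a baseline where the evidence is weak is standard in safe policy improvement (Laroche et al., 2019; Sharma et al., 2024). Fast rates from a margin or from abstention appear in Hu et al. (2021), Bousquet and Zhivotovskiy (2021) and Sawarni et al. (2025), and Lemma 6 is an argument of that kind.

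Algorithm 2 combines the roll-in scheme of Ross and Bagnell (2014) with exponentially weighted regression (Cesa-Bianchi and Lugosi, 2006). Sandhu and Parr (2026) also replace conservative updates by sampling from the next policy, and prove improvement when the value error is small and the sampling policy has stabilized. Proposition 5 uses the bandit change of measure of Auer et al. (2002). Our contribution is the trade-off $\Phi$, the updates that attain it, and the lower bound for each law of $K$.

## 7 Limitations and Conclusion

We retain the finite action set and realizable class of Samanta et al. Our localizers see only the trajectory prefix, whereas practical self-localization sees the finished trajectory. Theorem 2 needs roll-ins with candidate policies and pays an additive $\log^2(2/\delta)$ term. We do not know whether either can be removed. The lower bounds are for constant confidence and the stated parameter ranges, and Proposition 5 leaves a logarithmic gap.

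Within this scope, the value of a credit-assignment oracle is determined up to constants. The best guaranteed improvement is $\tau q$ with or without it. The oracle lowers the cost of the first improvement from $N/p$ samples to $N$, and that budget already attains the full gain.

## References

- N. Agarwal, B. Bullins, K. Singh (2023). Variance-reduced conservative policy iteration. arXiv:2212.06283.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- O. Bousquet, N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- N. Cesa-Bianchi, G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, J. Langford (2015). Learning to search better than your teacher. *ICML*.
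- Y. Hu, N. Kallus, M. Uehara (2021). Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- R. Laroche, P. Trichelair, R. Tachet des Combes (2019). Safe policy improvement with baseline bootstrapping. *ICML*.
- G. Li (2026). The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772.
- Y. Oren et al. (2026). Towards optimal policy improvement. arXiv:2610.01566.
- M. Pirotta, M. Restelli, A. Pecorino, D. Calandriello (2013). Safe policy iteration. *ICML*.
- S. Ross, J. A. Bagnell (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.
- A. Samanta et al. (2026). Credit assignment with resets in language model reasoning. arXiv:2605.25507.
- D. Sandhu, R. Parr (2026). Approximate next policy sampling: replacing conservative target policy updates in deep RL. arXiv:2605.05481.
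- A. Sawarni, J. Jin, J. Whitehouse, V. Syrgkanis (2025). Policy learning with abstention. arXiv:2510.19672.
- A. Sharma et al. (2024). Decision-point guided safe policy improvement. arXiv:2410.09361.
- U. Sherman, T. Koren, Y. Mansour (2025). Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406.

## Appendix A: Proofs and Tightness

Section A.1 collects three lemmas. Sections A.2 and A.3 prove the upper bounds, and Section A.4 proves the lower bounds.

### A.1 Supporting Lemmas

**Thresholding.** For a predictor $g$, let
$$
e_g(z)=\max_y|g(z,y)-Q(z,y)|,\qquad b_g(z)=\frac{16\,e_g(z)^2}{\varepsilon^2\tau^2}.
$$

**Lemma 6.** *(i) If $z\in\mathcal G_g$, then $A(z,y_g(z))\ge(1-\varepsilon)\tau(1-b_g(z))$. (ii) If $z\in\mathcal G\setminus\mathcal G_g$, then $b_g(z)\ge1$.*

*Proof.* For each $y$, the estimate $g(z,y)-\sum_{y'}\pi(y'\mid z)g(z,y')$ is within $2e_g$ of $A(z,y)$.

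For (i), use $2e_g\le\varepsilon\tau/2+2e_g^2/(\varepsilon\tau)$ to get
$$
A(z,y_g(z))\ge(1-\varepsilon/2)\tau-2e_g\ge(1-\varepsilon)\tau-\varepsilon\tau b_g/8,
$$
and note that $\varepsilon/8\le1-\varepsilon$.

For (ii), we have $\tau-2e_g\le\hat A_g(z)<(1-\varepsilon/2)\tau$. Hence $e_g>\varepsilon\tau/4$. ∎

**Regression.** Draw $z$ from a law $\rho$, draw $y$ uniformly, and let $R$ be a Q-rollout return. Write $\|\cdot\|_\rho$ for the $L^2$ norm over $(z,y)$, and put
$$\xi(g)=(g(z,y)-R)^2-(Q(z,y)-R)^2.$$
Bounding a maximum over actions by a sum gives
$$
\mathbb E_\rho e_g^2\le|\mathcal Y|\,\|g-Q\|_\rho^2.\tag{2}
$$

**Lemma 7.** *Every $[0,B]$-valued $g$ satisfies $\mathbb E\,e^{-\xi(g)/B^2}\le\exp\big(-3\|g-Q\|_\rho^2/(8B^2)\big)$.*

*Proof.* We have $\xi(g)=(g-Q)^2-2(g-Q)(R-Q)$. Given $(z,y)$, Hoeffding's lemma bounds the expectation by $e^{-v}$, where $v=(g-Q)^2/(2B^2)\in[0,1/2]$. On this interval $e^{-v}\le1-3v/4$. Average over $(z,y)$ and use $1-t\le e^{-t}$. ∎

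**Trimming.** The next lemma shows how $\Phi$ arises when the trajectories with the fewest improvable steps are removed.

**Lemma 8.** *For $\lambda\ge0$, there is an event $E\supseteq\{K=0\}$, determined by $K$ and an independent coin, such that $\mathbb E[K\mathbf 1_E]\le\lambda$ and $\mathbb P(E^c)\le\Phi(\lambda)$.*

*Proof.* If $\lambda\ge\mathbb EK$, take $E$ to be the whole space. Otherwise choose $m\ge1$ with $\mathbb E[K;K<m]\le\lambda<\mathbb E[K;K\le m]$. Let $E$ consist of $\{K<m\}$ and enough of $\{K=m\}$ that $\mathbb E[K\mathbf 1_E]=\lambda$. Then $\mathbb E\min(K,m)=\lambda+m\,\mathbb P(E^c)$, which gives the claim. ∎

### A.2 Proof of Theorem 1

**Step 1: Regression error.** The least-squares fit satisfies $\sum_i\xi_i(\hat g)\le0$. By Lemma 7 and Markov's inequality, a fixed $f$ satisfies this with probability at most $\exp(-3n\|f-Q\|_\rho^2/(8B^2))$. A union bound gives, with probability at least $1-\delta$,
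$$
\|\hat g-Q\|_\rho^2\le\frac{8B^2\log(|\mathcal F|/\delta)}{3n}.\tag{3}
$$
Fix such a $\hat g$, and write $b=b_{\hat g}$. By (2) and the definition of $\rho$,
$$
\mathbb E_\pi\sum_hs_hb(z_h)=W\,\mathbb E_\rho b\le\frac{128\,WN}{3\varepsilon^2n}\le\lambda.\tag{4}
$$

**Step 2: The value of one deviation.** On a trajectory of $\pi$, let $\sigma_1<\dots<\sigma_{\hat K}$ be the flagged times in $\mathcal G_{\hat g}$. These are stopping times. Given $j$, the policy $\hat\pi_m$ agrees with $\pi$ before and after $\sigma_j$. At that time it replaces the expected remaining return $V(z_{\sigma_j})$ by $Q(z_{\sigma_j},y_{\hat g}(z_{\sigma_j}))$. Therefore
$$
J(\hat\pi_m)-J(\pi)=\frac1m\,\mathbb E_\pi\sum_{j=1}^{\min(\hat K,m)}A\big(z_{\sigma_j},y_{\hat g}(z_{\sigma_j})\big).\tag{5}
$$

**Step 3: Counting the deviations.** By Lemma 6(i), the sum in (5) is at least
$$
(1-\varepsilon)\tau\Big[\min(\hat K,m)-\sum_hs_h\mathbf 1\{z_h\in\mathcal G_{\hat g}\}b(z_h)\Big].
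$$
By Lemma 6(ii), $K_s\le\hat K+\sum_hs_h\mathbf 1\{z_h\notin\mathcal G_{\hat g}\}b(z_h)$. The map $t\mapsto\min(t,m)$ is nondecreasing and 1-Lipschitz. So the sum in (5) is at least
$$
(1-\varepsilon)\tau\Big[\min(K_s,m)-\sum_hs_hb(z_h)\Big].
$$

**Step 4: Conclusion.** Take expectations and use (4) to obtain (1). The event (3) does not depend on $m$. Maximizing over $m$ with $W=H$ gives the first claim in (a). Each explicit sample size in (a), (b) and (c) makes $\lambda\le\varepsilon\,\mathbb E_\pi\min(K_s,m)$, which gives the other claims. ∎

**The version without a threshold.** Use random resets and $m=H$, and replace $\mathcal G_{\hat g}$ by the set of all states. Then (5) equals $\mathbb E_\rho A(z,y_{\hat g}(z))\ge\mathbb A-2\,\mathbb E_\rho e_{\hat g}$. By (2), (3) and Jensen's inequality, this is at least $\mathbb A/2$ once $n\ge43N\tau^2/\mathbb A^2$. In particular, $n\ge43N/p^2$ suffices.

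### A.3 Proof of Theorem 2

**Setup.** Let $W_g$ be the expected number of visits of $\pi_g$ to $S$, and put
$$u_g=\mathbb E_{\rho_g}\big[\mathbf 1\{z\in\mathcal G_g\}A(z,y_g(z))\big].$$
The performance-difference identity (Kakade and Langford, 2002) states that $J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_hA(z_h,y_h)$. Actions drawn from $\pi$ have mean advantage zero, so
$$
J(\pi_g)-J(\pi)=\alpha W_gu_g.\tag{6}
$$
Lemma 6 with $\varepsilon=1/2$ gives
$$
u_g\ge\frac\tau2\Big(\rho_g(\mathcal G_g\cup\mathcal G)-\mathbb E_{\rho_g}b_g\Big).\tag{7}
$$

**Step 1: Half of the iterates are accurate on their own states.** For $R\in[0,B]$, the function $v\mapsto\exp(-(v-R)^2/(2B^2))$ is concave on $[0,B]$. In round $t$, the total unnormalized weight is therefore multiplied by at most $\exp(-(g_t(z_t,y_t)-R_t)^2/(2B^2))$. The total starts at $|\mathcal F|$ and is never below the weight of $Q$. Hence
$$\sum_t\xi_t(g_t)\le2B^2\log|\mathcal F|.$$

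Put $U_t=\|g_t-Q\|^2_{\rho_{g_t}}$. By Lemma 7, the process $\exp\big(B^{-2}\sum_{i\le t}(3U_i/8-\xi_i(g_i))\big)$ is a supermartingale starting at 1. With probability at least $1-\delta/3$, it follows that
$$\sum_tU_t\le\tfrac{16}3B^2\log(3|\mathcal F|/\delta).$$
By (2), this gives $\sum_t\mathbb E_{\rho_{g_t}}b_{g_t}\le CN$. At least half of the iterates then satisfy
$$
\mathbb E_{\rho_g}b_g\le2CN/n.\tag{8}
$$
Except with probability $2^{-k}\le\delta/3$, one of the $k$ candidates satisfies (8). Call it $g^\circ$.

**Step 2: Selection.** For a candidate $g$, write $v_g=\rho_g(\mathcal G_g)$. Then
$$\mathbb EZ=u_g-\tau v_g/4,\qquad |Z|\le9B/4,\qquad \mathbb EZ^2\le6B^2v_g.$$
Put $\zeta=k\log(6k/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/3$ every score differs from its mean by at most
$$
\sqrt{12B^2v_g\zeta}+3B\zeta\le\frac{\tau v_g}{8}+r,\qquad r=\frac{27B^2\zeta}{\tau}.
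$$
Thus every score is at most $u_g+r$. By (7), the score of $g^\circ$ is at least
$$
u_{g^\circ}-\frac{3\tau}{8}v_{g^\circ}-r\ \ge\ \frac\tau8\rho_{g^\circ}(\mathcal G_{g^\circ}\cup\mathcal G)-\frac\tau2\mathbb E_{\rho_{g^\circ}}b_{g^\circ}-r.
$$
Since $k\log(6k/\delta)\le C\log^2(2/\delta)$, the winning candidate $\hat g$ satisfies
$$
u_{\hat g}\ge\frac\tau8\rho_{g^\circ}(\mathcal G_{g^\circ}\cup\mathcal G)-\frac{C\tau N_1}{n}.\tag{9}
$$

**Step 3: Random resets.** Here $W_g=H$ for every $g$. Implement $\pi_g$ with an independent coin of bias $\alpha$ at each step, so that it deviates when the coin is heads and $z_h\in\mathcal G_g$.

Call a step *marked* if its coin is heads and $z_h\in\mathcal G_g\cup\mathcal G$. The expected number of marked steps is $\alpha H\rho_g(\mathcal G_g\cup\mathcal G)$. Before the first marked step, $\pi_g$ acts as $\pi$. The probability of at least one marked step is therefore the same under both policies. This gives
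$$
\alpha H\rho_g(\mathcal G_g\cup\mathcal G)\ \ge\ \mathbb E_\pi\big[1-(1-\alpha)^K\big]\ \ge\ \frac{\mathbb E_\pi\min(K,m)}{2m}.
$$
Apply this to $g^\circ$ and combine it with (6) and (9) to obtain (a).

**Step 4: Oracle.** Here $\rho_{g^\circ}(\mathcal G)=1$, so (9) gives $u_{\hat g}\ge\tau/16$ when $n\ge CN_1$. The policy $\pi_{\hat g}$ acts as $\pi$ until it first reaches $\mathcal G$, so $W_{\hat g}\ge q$. Equation (6) now gives (b). ∎

### A.4 Tightness

**Construction.** Put $\ell=\lfloor H/2\rfloor$, $D=(H-\ell)R_{\max}\ge B/2$ and $\Delta=\tau/D$. Then $\Delta\le2\tau/B\le1/4$. The base policy always plays action $0$.

An episode draws a context $c$ and starts at $(c,1)$. Action $0$ moves along the chain $(c,1),\dots,(c,\ell)$ and then enters one of two absorbing states, *win* or *lose*, with equal probability. The win state pays $R_{\max}$ at each time $h>\ell$. There are no other rewards.

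A *probe* is a pair $a=(h,y)$ with $h\le\ell$ and $y\ne0$. There are $L=\ell(|\mathcal Y|-1)$ probes, and $H|\mathcal Y|/6\le L\le H|\mathcal Y|$. Each context has a *pattern* of good probes, with at most one per layer. Playing $y$ at $(c,h)$ leads immediately to win or lose. The probability of winning is $1/2+\Delta$ for a good probe and $1/2-\Delta$ for any other probe.

Good probes have advantage $\tau$, and the others have advantage $-\tau$. So $K$ is the size of the pattern, and $J^\star-J(\pi)=\tau q$. Each rollout tests at most one probe.

For any policy $\hat\pi$, let $\psi(a\mid c)$ be the probability that it leaves the chain by probe $a$. This does not depend on which probes are good, and $\sum_a\psi(a\mid c)\le1$. Moreover,
$$
J(\hat\pi)-J(\pi)=\tau\,\mathbb E_c\sum_a\psi(a\mid c)\big(2\cdot\mathbf 1\{a\text{ is good}\}-1\big).\tag{10}
$$
The $\chi^2$ divergence between the two outcome laws, in either direction, is $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. This also bounds their KL divergence.

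**Hiding the pattern.** Index the MDPs by $\theta\in[M]$, with a common context law, and let $\mathcal F$ consist of their $Q$-functions. There are two types of context.

- An *open* context has the same pattern for every $\theta$.
- A *hidden* context consists of a label and a list of patterns $(c_1,\dots,c_M)$. In MDP $\theta$, its good probes are $c_\theta$. Given the label, the $M$ patterns are independent, and each contains any fixed probe with probability at most $w$.

The learner sees the whole context but does not know $\theta$.

**Lemma 9.** *Let $M$ be as in Theorem 4, and suppose*
$$w\le\min\Big\{\frac14,\ \frac{B^2\log M}{14080\,\tau^2n}\Big\}.$$
*For every learner without an oracle, there is a $\theta$ such that, with probability at least $2/3$,*
$$J(\hat\pi)-J(\pi)\le\tau\,\mathbb P(c\text{ is open})+\tau/M.$$
*This remains true if the inspected contexts are reweighted according to their labels.*

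*Proof.* Draw $\theta^\star$ uniformly, and include the learner's random seed in the history. Let $\omega_t$ be the posterior after $t$ rounds, and put $\beta=M^{-1/2}$. Fresh contexts and free trajectories do not change the posterior. Call a round *good* if it tests a probe in $c_{\theta^\star}$ at a hidden context $c$.

*Step 1: Good rounds are rare while the true posterior mass is small.* Fix the history before round $t$. For a fresh hidden context $c$ and a probe $a$, let
$$
X_{c,a}=\sum_{\theta:\ \omega_{t-1}(\theta)\le\beta}\omega_{t-1}(\theta)\,\mathbf 1\{a\in c_\theta\},
$$
and set $X_{c,a}=0$ for open contexts. Independence and the inequality $e^v-1\le2v$ on $[0,1]$ give $\mathbb E\,e^{X_{c,a}/\beta}\le e^{2w/\beta}$. The learner chooses among at most $ML\le M^2$ pairs $(c,a)$. By Jensen's inequality,
$$\mathbb E\max_{c,a}X_{c,a}\le2w+2\beta\log M.$$

For the chosen pair, $X_{c,a}$ is the conditional probability that the round is good and $\omega_{t-1}(\theta^\star)\le\beta$. Let $\Gamma'$ count such rounds. By Markov's inequality, with probability at least $0.9$ we have $\Gamma'\le20n(w+\beta\log M)$. The hypotheses, together with $\Delta\le\min(2\tau/B,1/4)$ and $n\beta\le1/220$, then give
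$$
22\Delta^2\Gamma'\le\tfrac18\log M+\tfrac18\log M=\tfrac14\log M.\tag{11}
$$

*Step 2: The true posterior mass stays small.* Let $\Lambda_t(\theta)$ be the likelihood ratio of the first $t$ rounds under $\theta$, relative to the MDP in which hidden contexts have no good probes. Let $\bar\Lambda_t$ be its average over $\theta$. Then
$$\omega_t(\theta)=\frac{\Lambda_t(\theta)}{M\bar\Lambda_t}.$$
Let $\Gamma_t$ count the good rounds up to time $t$.

Only good rounds change $\Lambda_t(\theta^\star)$, and each multiplies it by a factor of conditional mean at most $1+22\Delta^2$. Given $\theta^\star$, the process $\Lambda_t(\theta^\star)e^{-22\Delta^2\Gamma_t}$ is therefore a nonnegative supermartingale. Under the mixture over $\theta^\star$, the process $1/\bar\Lambda_t$ is a nonnegative martingale. Both start at 1. By Ville's maximal inequality, each stays below 10 with probability at least $0.9$. When both do,
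$$
\omega_t(\theta^\star)\le100\,e^{22\Delta^2\Gamma_t}/M\qquad\text{for all }t\le n.\tag{12}
$$

With probability at least $0.7$, both (11) and (12) hold. On that event, we show by induction that $\omega_t(\theta^\star)\le\beta$ for all $t\le n$. This is true at $t=0$. If it holds at all earlier times, then $\Gamma_t\le\Gamma'$, and so $\omega_t(\theta^\star)\le100M^{-3/4}\le\beta$.

*Step 3: One policy helps few hypotheses.* Fix the output policy. Let $I$ be the set of $\theta$ for which
$$
\mathbb E\Big[\sum_a\psi(a\mid c)\big(2\cdot\mathbf 1\{a\in c_\theta\}-1\big)\ \Big|\ c\text{ is hidden}\Big]>\frac1M.
$$
If $I$ is nonempty, average this inequality over $\theta\in I$. The averaged integrand is at most 1. It can be positive only if some probe belongs to more than half of the patterns $c_\theta$ with $\theta\in I$. Since $w\le1/4$, Hoeffding's inequality bounds the probability of this by $Le^{-|I|/8}$. Hence $|I|\le8\log(LM)\le16\log M$.

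The set $I$ is determined by the history, so
$$\mathbb P\big(\theta^\star\in I,\ \omega_n(\theta^\star)\le\beta\big)\le16\beta\log M\le0.03.$$
With Step 2, this gives $\mathbb P(\theta^\star\in I)\le0.33$. When $\theta^\star\notin I$, equation (10) gives the claimed bound. Some fixed $\theta$ has failure probability no larger than the average. ∎

**Proof of Theorem 4(a).** Put $\lambda=c_0HN_M/n$, and take the event $E$ from Lemma 8 with $K\sim\nu$.

With probability $\mathbb P(E^c)$, draw an open context whose pattern size has the law of $K$ given $E^c$. Otherwise draw a hidden context. Generate each of its $M$ patterns independently by drawing a size from the law of $K$ given $E$, choosing that many layers uniformly, and choosing a uniform nonzero action in each. Then $K\sim\nu$ for every $\theta$, and we may take $w=\mathbb E[K\mid E]/L$.

Since $E\supseteq\{K=0\}$, we have $\mathbb P(E)\ge3/4$ and $w\le\mathbb P(K\ge1\mid E)\le q\le1/4$. Also,
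$$
w\le\frac{4\lambda}{3L}\le\frac{8\lambda}{H|\mathcal Y|}=\frac{8c_0B^2\log M}{\tau^2n}.
$$
Lemma 9 applies, and $\mathbb P(c\text{ is open})\le\Phi(\lambda)$. ∎

**Proof of Theorem 4(b).** Make every context hidden, with label $k\sim\nu$. Each pattern contains an independent uniform nonzero action in each of the layers $1,\dots,k$. Then $\mathcal G=\{(c,h):h\le k\}$ for every $\theta$. The oracle reveals nothing about $\theta$, and the oracle samplers only reweight labels.

We may take $w=1/(|\mathcal Y|-1)$, which is at most $1/4$. Since $n\le c_0N_M$,
$$w\le\frac{5}{4|\mathcal Y|}\le\frac{5c_0B^2\log M}{4\tau^2n}.$$
Lemma 9 applies. ∎

If $\nu$ is supported on $\{0,1\}$ in part (b), then $\mathcal G$ lies in the first layer. The credit sampler then has the same law under every roll-in policy, so the bound also covers the sampler used by Algorithm 2.

**Proof of Proposition 5.** Use the same chain, with contexts $(i,j)$ uniform on $[d]\times[1/q]$. Call $i$ the *group*. Divide the first $k\lfloor\ell/k\rfloor$ layers into blocks of length $k$.

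An *arm* of group $i$ consists of an index $j$, a block and a nonzero action. It represents the $k$ corresponding probes in context $(i,j)$. Each group has $U=\lfloor\ell/k\rfloor(|\mathcal Y|-1)/q$ arms, and
$$|\mathcal Y|/(12p)\le U\le|\mathcal Y|/p.$$
Choose one arm $\theta_i$ in each group, independently and uniformly, and make exactly its probes good. Then $|\mathcal F|=U^d$, and $K$ has the required law.

Let $\hat\theta_i$ be an arm of group $i$ to which the output policy assigns the largest total $\psi$-mass. By (10), group $i$ contributes at most $(\tau q/d)\,\mathbf 1\{\hat\theta_i=\theta_i\}$ to the gain.

Let $n_i$ be the number of probes tested in group $i$, and put $n_0=6n/(\eta d)$. At most $\eta d/6$ groups have $n_i>n_0$. Fix $i$ and the arms of all other groups, and halt the learner before $n_i$ would exceed $n_0$. Compare each value of $\theta_i$ with the MDP in which group $i$ has no good arm. By the chain rule, the KL divergence from that MDP, averaged over $\theta_i$, is at most $22\Delta^2n_0/U$. Pinsker's and Jensen's inequalities give
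$$
\mathbb P(\hat\theta_i=\theta_i,\ n_i\le n_0)\le\frac1U+\sqrt{\frac{11\Delta^2n_0}{U}}.
$$

The first term is at most $\eta/6$ by assumption. The second is at most $\eta/6$ whenever $n\le\eta^3dUB^2/(9504\,\tau^2)$. This follows from the assumed bound on $n$, because
$$dU\ge\frac{|\mathcal Y|\log|\mathcal F|}{12\,p\log(|\mathcal Y|/p)}.$$
The expected fraction of groups with $\hat\theta_i=\theta_i$ is thus at most $\eta/2$. A gain of $\eta\tau q$ requires this fraction to be at least $\eta$. Markov's inequality and averaging over $\theta$ complete the proof. ∎

## Appendix B: Implementing the Samplers

To sample from $\rho$, draw a uniform time $h$, run $\pi$ to that time, and accept if $s_h=1$. This takes $H/W$ roll-ins on average. That is one roll-in for random resets and $1/p$ for the credit sampler.

The first-hit sampler can instead run $\pi$ until it meets $\mathcal G$, restarting if it never does. This takes $1/q\le1/p$ roll-ins on average.

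Algorithm 2 uses rejection sampling with $\pi_g$ as the roll-in policy. It needs one roll-in per sample without an oracle, and $H/W_g\le H/q$ on average with one. In all cases, Q-rollouts are run only from accepted states.
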